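# One OBDD for All Noisy Distributions: Distribution-Oblivious Approximation of Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known approximations of Bayesian network classifiers by Ordered Binary Decision Diagrams (OBDD) are built for one input distribution, which must be known and essentially of small width. We ask whether a single diagram can serve for all distributions. We show that it can, provided that each input bit is flipped independently with some probability $\eta>0$. For classifiers of bounded tree-width, including Tree Augmented Naive Bayes Classifiers (TAN), and for fixed $\eta$, a deterministic fully polynomial algorithm constructs an OBDD with error at most $\varepsilon$ under every such distribution. Equivalently, the diagram is accurate in the random neighborhood of every input. For tree-width $t$ and small $\eta$, the optimal exponent in the size bound is $(1/\eta)^{\Theta(t+1)}$. For Naive Bayes it is $\Theta(1/\eta)$. The proof compares all noisy distributions with one heavy-tailed distribution on the integer lattice.

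## 1 Introduction

A learned classifier is compiled into a tractable representation so that people, or other programs, can reason about it. Chan and Darwiche [2] introduced OBDD for this purpose. Exact compilation requires superpolynomial size already for Naive Bayes classifiers [24]. Chubarian and Turán [4] showed that every TAN has an efficiently computable approximating OBDD of polynomial size.

In [4] the error is measured under the *input distribution* generated by the network itself, or under a given distribution of small width in the variable ordering of the diagram. The distribution is used throughout the construction, as it determines which nodes are merged.

The inputs on which the diagram is later used need not come from this distribution. Naive Bayes and TAN are routinely applied to data that violate their independence assumptions. The population may change. A user may also want to examine the classifier around one unusual case.

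In these situations the guarantee says nothing. For example, a diagram for majority may accept whenever two thirds of the first $n/2$ variables are 1. Under the uniform distribution this causes exponentially small error. Now take the input consisting of $2n/5$ ones followed by zeros, and flip each bit with probability $1/10$. The diagram is wrong with probability tending to 1.

This suggests the following question: *does the diagram have to depend on the distribution at all?*

Accuracy under literally every distribution means exact compilation, because of point masses. We therefore add a little noise. A distribution is *$\eta$-smooth* if it is obtained by drawing an input from an arbitrary distribution and then flipping each bit independently with probability $\eta$. The class also contains all Bayesian networks and Markov random fields of bounded degree with parameters bounded away from zero, whatever their tree-width (Proposition 3.1).

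We show that one small diagram is accurate for the entire class. Throughout, $n\ge2$, $0<\varepsilon<1$ and $0<\eta\le 1/2$, and $K$ denotes an absolute constant.

**Theorem 1.1.** *Let $N$ be a Bayesian network classifier of tree-width $t$, with $n$ Boolean input variables and non-zero $d$-bit conditional probabilities. There is an OBDD of size at most*
$$(n/\varepsilon)^{(K/\eta)^{t+1}}$$
*which approximates the classifier with error at most $\varepsilon$ under every $\eta$-smooth distribution, and also under the input distribution of $N$. For fixed $t$ and $\eta$, it can be constructed deterministically in time $poly(n,d,1/\varepsilon)$.*

Naive Bayes is the case $t=0$ and TAN is the case $t=1$. The size bound does not depend on $d$.

For $z\in\{0,1\}^n$, let $\mu_z$ be the distribution of a noisy copy of $z$. The smooth distributions are the mixtures of the $\mu_z$. Thus the theorem gives a diagram $g$ for the classifier $f$ such that
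$$\mu_z(g\ne f)\le\varepsilon\qquad\text{for every } z\in\{0,1\}^n. \tag{1}$$
We call such a $g$ an *$(\eta,\varepsilon)$-approximation* of $f$. Local explanation methods fit a separate surrogate to random perturbations of each input of interest [20]. By (1), one global surrogate is locally faithful at all $2^n$ inputs.

The size bound comes from a result on polynomial threshold functions. A multilinear polynomial is *over* a graph $G$ if the variables of each term form a clique of $G$. We write $[q\ge0]$ for the threshold function of $q$.

**Theorem 1.2.** *Let $q$ be a polynomial with real coefficients over an $r$-colorable $n$-vertex graph of path-width $k$. Then $[q\ge 0]$ has an $(\eta,\varepsilon)$-approximation computed by an OBDD of size at most $2^k(n/\varepsilon)^{(K/\eta)^r}$.*

For a single distribution, one can round partial sums to quantiles of the part of $q$ that has not been read yet. Here there are $2^n$ distributions $\mu_z$, each with its own quantiles, and most pairs of them are nearly singular. We evaluate $q$ *outside the Boolean cube*, on a random integer vector $Z$ with independent heavy-tailed coordinates. The main step (Theorem 5.1) shows that any interval which receives probability $p$ from $q$ under some $\mu_z$ contains $q(Z)$ with probability at least $poly(p/n)$. Hence the quantiles of $q(Z)$ serve for all $z$.

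For the network's own input distribution, an exponent linear in the tree-width is sufficient (see [3]). In our setting the exponential dependence cannot be avoided.

**Theorem 1.3.** *There is a constant $\alpha>0$ with the following property. Let $t\ge0$, $h=\max(1,\lfloor t/2\rfloor)$ and $\eta\le1/4$. For every sufficiently small $\varepsilon$ there is a Bayesian network classifier of tree-width at most $t$, with $n=O_{t,\eta}(\log(1/\varepsilon))$ and $d=O(n)$, such that every OBDD computing an $(\eta,\varepsilon)$-approximation of it, in any variable ordering, has size at least*
$$(1/\varepsilon)^{(\alpha/\eta)^h}.$$

Here $n\le1/\varepsilon$ for small $\varepsilon$. So the best exponent of $n/\varepsilon$ is $\Theta(1/\eta)$ for Naive Bayes, and it is $(1/\eta)^{\Theta(t+1)}$ in general once $\eta$ is below an absolute constant. We do not determine the constant in the latter expression. For TAN the exponent lies between $\Omega(1/\eta)$ and $O(1/\eta^2)$.

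Section 2 reviews earlier work and Section 3 contains definitions. The comparison with $Z$ is proved for linear functions in Section 4 and for polynomials in Section 5. Theorems 1.2, 1.1 and 1.3 are proved in Sections 6, 7 and 8, respectively.

## 2 Related work

Exact compilation of Bayesian network classifiers is developed in Chan and Darwiche [2], Shih *et al.* [22] and Zhang and Darwiche [25]. The closest work to ours is [4], together with its extension to tree-width $t$, which is described by Chubarian, Joyce and Turán [3]. That extension has size $poly(n^{t+1},d,1/\varepsilon)$ and achieves multiplicative error under the input distribution. Our error bounds are additive. Lower bounds for approximate compilation are given by de Colnet and Mengel [8].

Rounding partial sums according to acceptance probabilities is due to Meka and Zuckerman [17] and Gopalan *et al.* [11]. It is combined with path-width in [4], and our diagram has the same form. In all these constructions the rounding points are chosen for a given distribution. We are not aware of an earlier fully polynomial bound with guarantee (1), even for linear threshold functions.

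Approximations with small integer weights, studied by Servedio [21] and De *et al.* [7], also yield OBDD. By Håstad's lower bound [13], the weights cannot in general be polynomial in $n$ and $1/\varepsilon$.

The Fourier estimates of Section 4 follow the method of Esseen [10] and Halász [12]. The exchange argument in Lemma 4.2 is a version of that of Eisenbrand and Shmonin [9]. Nederlof *et al.* [19] and Jain *et al.* [14] study a related phenomenon for exact values of a linear form, namely that a large atom forces few distinct subset sums. We do not use their bounds. Section 8 adapts the augmented indexing argument for comparing two numbers, which goes back to Miltersen *et al.* [18]. Perturbing worst-case inputs is the idea of smoothed analysis, due to Spielman and Teng [23]. The classifier itself is not perturbed here.

## 3 Preliminaries

### Bayesian network classifiers

A Bayesian network classifier $N$ has binary input variables $X_1,\dots,X_n$ and a binary class variable $C$, which is a parent of each $X_i$. The *family* of $i$ consists of $i$ and its parents other than $C$. The *moral graph* on $[n]$ joins two indices if they lie in a common family. The tree-width of $N$ is the tree-width of this graph.

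The classifier is $f_N=[q_N\ge0]$, where
$$q_N(x)=\ln\frac{P_N(x,1)}{P_N(x,0)}.$$
This is a constant plus one function for each family, so it is a polynomial over the moral graph (see [4, Proposition 4.1]). The input distribution is the marginal of $P_N$ on the input variables.

### OBDD and widths

As in [4], OBDD are layered: every path reads every variable, in the same order. The size is the number of nodes. For a graph whose vertices are ordered as $1,\dots,n$, put
$$H_\ell=\{j\le\ell:\ j\text{ has a neighbor greater than }\ell\}.$$
The path-width is the minimum of $\max_\ell|H_\ell|$ over all orderings [15].

A graph of tree-width $t$ is $(t+1)$-colorable and has path-width $O((t+1)\log n)$ [16]. For fixed $t$, an ordering achieving this bound is found in polynomial time by computing a tree-decomposition [1] and splitting recursively at a central bag.

### Smooth distributions and nets

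A random vector $X\in\{0,1\}^n$ is *$\eta$-balanced* if its coordinates are independent and have means in $[\eta,1-\eta]$. Each $\mu_z$ is balanced, and each balanced distribution is a mixture of the $\mu_z$. So the smooth distributions are exactly the mixtures of balanced ones.

**Proposition 3.1.** *Let $D$ be proportional to a product of factors with values in $[1,\Lambda]$. Suppose that each factor depends on at most $\Lambda$ variables and each variable occurs in at most $\Lambda$ factors. Then $D$ is $\eta$-smooth for some $\eta>0$ depending only on $\Lambda$.*

*Proof.* On $j\le\Lambda$ variables consider the functions $e_a(x)=\prod_i\gamma^{[x_i\ne a_i]}$ for $a\in\{0,1\}^j$. As $\gamma\to0$ they converge to the standard basis. Hence, for some $\gamma\in(0,1)$ depending only on $\Lambda$, every function with values in $[1,\Lambda]$ is a non-negative combination of them.

Expand each factor in this way and multiply out. Each summand is a product of univariate functions whose two values have ratio between $\gamma^{\Lambda}$ and $\gamma^{-\Lambda}$. After normalization it is $(\gamma^\Lambda/2)$-balanced. □

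A finite set $T\subseteq\mathbb R$ is a *$\delta$-net* for a real random variable $Y$ if $\Pr(Y\in I)\le\delta$ for every interval $I$ disjoint from $T$. Intervals may be open, closed, half-open, unbounded or single points. The quantiles at levels $j/\lceil1/\delta\rceil$, for $0<j<\lceil 1/\delta\rceil$, form a $\delta$-net with at most $1/\delta$ points.

## 4 A reference distribution for linear functions

Let $\nu$ be the distribution on $\mathbb Z$ with $\nu(m)$ proportional to $(1+|m|)^{-4}$. From now on, $Z$ is a vector of independent variables with distribution $\nu$. We need two properties of it.

First, shifts are cheap. Since $1+|m+v|\le(1+|m|)(1+v)$ for $v\geq 0$, every $S\subseteq\mathbb Z^n$ and $v\in\mathbb N^n$ satisfy
$$\Pr(Z\in S+v)\ \ge\ \Pr(Z\in S)\prod_i(1+v_i)^{-4}. \tag{2}$$

Second, the characteristic function $\varphi$ of $\nu$ is real and satisfies
$$\varphi(\theta)\ge\exp(-8\sin^2(\theta/2)). \tag{3}$$
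Indeed, $\nu(0)>3/4$, so $\varphi\ge1/2$. The second moment of $\nu$ is at most 2, and $|\sin my|\le|m||\sin y|$, so
$$1-\varphi(\theta)=2\sum_m\nu(m)\sin^2(m\theta/2)\le4\sin^2(\theta/2).$$
Now (3) follows from $1-u\ge e^{-2u}$ for $0\le u\le1/2$.

Fix $w\in\mathbb R^n$ and a scale $\tau>0$. Let $\Theta$ have density $(1-\cos\theta)/(\pi\theta^2)$. Its characteristic function is the triangle $\Delta(y)=\max(0,1-|y|)$. Hence a random variable $Y$ with characteristic function $\varphi_Y$ satisfies
$$\mathbb E\,\Delta\big((Y-a)/\tau\big)=\mathbb E\big[e^{-ia\Theta/\tau}\varphi_Y(\Theta/\tau)\big]. \tag{4}$$

For $\lambda\in[0,\infty)^n$ define
$$F(\lambda)=\mathbb E\exp\Big(-\sum_i\lambda_i\sin^2\frac{w_i\Theta}{2\tau}\Big),\qquad \rho=F(1,\dots,1).$$
The function $F$ is convex, and it is non-increasing in each coordinate. By Jensen's inequality, $F(\eta,\dots,\eta)\le\rho^\eta$ and $F(8,\dots,8)\ge\rho^8$.

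**Lemma 4.1.**

*a) If $X$ is $\eta$-balanced and $J$ is an interval of length $\tau$, then $\Pr(w\cdot X\in J)\le2\rho^\eta$.*

*b) $\Pr(|w\cdot Z|\le\tau)\ge\rho^8$.*

*Proof.* The characteristic function of a bit with mean $p$ has squared modulus
$$1-4p(1-p)\sin^2(\theta/2). \tag{5}$$
For $p\in[\eta,1-\eta]$ its modulus is therefore at most $\exp(-\eta\sin^2(\theta/2))$. If $a$ is the midpoint of $J$, then (4) gives
$$\Pr(w\cdot X\in J)\le2\,\mathbb E\,\Delta\big((w\cdot X-a)/\tau\big)\le2F(\eta,\dots,\eta).$$
For b), use (3) and (4) to get $\Pr(|w\cdot Z|\le\tau)\ge\mathbb E\,\Delta(w\cdot Z/\tau)\ge F(8,\dots,8)$. □

Thus concentration of $w\cdot X$ anywhere implies concentration of $w\cdot Z$ near zero. We want to move this mass to a given value $w\cdot x$. Shifting by $x$ itself may cost an exponential factor in (2). The next lemma provides a cheaper vector with nearly the same value.

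**Lemma 4.2.** *There is an absolute constant $K_0$ such that for every $x\in\{0,1\}^n$ there is a $v\in\mathbb N^n$ with*
$$|w\cdot v-w\cdot x|\le\tau\qquad\text{and}\qquad\prod_i(1+v_i)\le(8n^2/\rho)^{K_0}.$$

*Proof.* Round each $w_i$ to a nearest multiple $w_i'$ of $\tau/n$. Then
$$|w\cdot y-w'\cdot y|\le\tau/2\qquad\text{for all }y\in\mathbb N^n\text{ with }\textstyle\sum_i y_i\le n. \tag{6}$$
Let $\Phi(y)=(w'\cdot y,\sum_i y_i)$, and consider the finite set $S=\{y\in\mathbb N^n:\Phi(y)=\Phi(x)\}$. As $F$ is convex and $x\in S$, some vertex $v$ of the convex hull of $S$ satisfies
$$F(v)\ge F(x)\ge\rho.$$
Since $v\in S$, the first assertion follows from (6).

The map $\Phi$ is injective on the box $\Omega=\prod_i\{0,\dots,v_i\}$. For if distinct $y,y'\in\Omega$ had the same image, then both points $v\pm(y-y')$ would belong to $S$, and $v$ would not be a vertex. Together with (6), this shows that for every real $a$,
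$$\big|\{y\in\Omega:|w\cdot y-a|\le\tau\}\big|\le(3n+1)(n+1)\le8n^2. \tag{7}$$

Choose $p_0$ with $p_0(1-p_0)=1/8$. Let $Y$ have independent coordinates $Y_i\sim\mathrm{Bin}(v_i,p_0)$, and let $Y'$ be an independent copy. By (5), the characteristic function of $w\cdot(Y-Y')$ is
$$\prod_i\Big(1-\tfrac12\sin^2(w_i\theta/2)\Big)^{v_i}\ \ge\ \exp\Big(-\sum_i v_i\sin^2(w_i\theta/2)\Big).$$
Using (4), and then (7) conditionally on $Y'$, we obtain
$$\rho\le F(v)\le\Pr(|w\cdot Y-w\cdot Y'|\le\tau)\le8n^2\max_y\Pr(Y=y).$$

The largest atom of $\mathrm{Bin}(m,p_0)$ is less than 1 for each $m\ge1$, and it is $O(m^{-1/2})$. So it is at most $(1+m)^{-1/K_0}$ for an absolute constant $K_0$ and all $m\ge0$. Hence $\rho\le8n^2\prod_i(1+v_i)^{-1/K_0}$. □

We now choose the scale according to the interval. The same interval appears on both sides of the next lemma, which will allow us to iterate it.

**Lemma 4.3.** *There is an absolute constant $K_1\ge1$ such that the following holds. If $X$ is $\eta$-balanced, $I$ is an interval and $p=\Pr(w\cdot X\in I)$, then*
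$$\Pr(w\cdot Z\in I)\ge\Big(\frac p{2n}\Big)^{K_1/\eta}.$$

*Proof.* Assume $p>0$. Let $a$ and $b$ be the least and the greatest value of $w\cdot X$ in $I$. Let $m$ be a median of $w\cdot X$ conditioned on $I$, chosen of the form $m=w\cdot x$ with $x\in\{0,1\}^n$. Each of $[a,m]$ and $[m,b]$ has probability at least $p/2$. Let $\sigma$ be the smaller of their lengths.

Take any $\tau>0$ with $\tau\ge\sigma/2$. Some interval of length $\tau$ has probability at least $p/4$, so $\rho\ge(p/8)^{1/\eta}$ by Lemma 4.1 a). In particular, $\rho/(8n^2)\ge(p/(2n))^{6/\eta}$.

Let $v$ be given by Lemma 4.2. By (2) and Lemma 4.1 b),
$$\Pr(|w\cdot Z-m|\le2\tau)\ \ge\ \Pr(|w\cdot(Z-v)|\le\tau)\ \ge\ \Big(\frac{\rho}{8n^2}\Big)^{4K_0}\rho^8\ \ge\ \Big(\frac p{2n}\Big)^{K_1/\eta},$$
where $K_1=24K_0+48$.

If $\sigma>0$, take $\tau=\sigma/2$. Then $[m-2\tau,m+2\tau]\subseteq[a,b]\subseteq I$. If $\sigma=0$, let $\tau\to0$. The bound then holds for $\Pr(w\cdot Z=m)$, and $m\in I$. □

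## 5 The reference distribution for polynomials

Put $\kappa=\lceil K_1/\eta\rceil$, so that $\kappa\ge2$. A multilinear polynomial is evaluated at integer points by its usual formula.

**Theorem 5.1.** *Let $q$ be a polynomial over an $r$-colorable graph with at most $n$ vertices. For every $\eta$-balanced $X$ and every interval $I$,*
$$\Pr(q(Z)\in I)\ \ge\ \left(\frac{\Pr(q(X)\in I)}{4n^2}\right)^{\kappa^r}.$$

*Proof.* Take $X$ and $Z$ independent. Let $Y^j$ agree with $Z$ on the first $j$ color classes and with $X$ on the others, and put $p_j=\Pr(q(Y^j)\in I)$.

The vectors $Y^{j-1}$ and $Y^j$ agree outside class $j$. Fix their values there. No term has two variables of the same color, so $q$ becomes an affine function of class $j$. Lemma 4.3 applies after translating $I$ by the constant term.

Now average over the fixed values. As $u\mapsto(u/(2n))^\kappa$ is convex, we get $p_j\ge(p_{j-1}/(2n))^\kappa$. Therefore
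$$p_r\ge p_0^{\kappa^r}(2n)^{-(\kappa+\dots+\kappa^r)},$$
and $\kappa+\dots+\kappa^r\le2\kappa^r$. □

**Corollary 5.2.** *Let $q$ be as in Theorem 5.1 and put*
$$\delta=\left(\frac{\varepsilon}{4n^3}\right)^{\kappa^r}. \tag{8}$$
*Every $\delta$-net for $q(Z)$ is an $(\varepsilon/n)$-net for $q(X)$, simultaneously for all $\eta$-balanced $X$.*

## 6 Proof of Theorem 1.2

Take any ordering with $|H_\ell|\le k$ for all $\ell$. Write
$$q=\gamma+Q_1+\dots+Q_n,$$
where $\gamma$ is constant and $Q_\ell$ collects the terms whose last variable is $x_\ell$. Let $R_\ell=Q_{\ell+1}+\dots+Q_n$. Among $x_1,\dots,x_\ell$, only the variables indexed by $H_\ell$ occur in $R_\ell$. For $b\in\{0,1\}^{H_\ell}$, let $R_{\ell,b}$ be the polynomial in $x_{\ell+1},\dots,x_n$ obtained by substituting $b$.

### Description of $B$

The diagram $B$ is determined by finite sets $T_{\ell,b}\subseteq\mathbb R$ for $1\le\ell<n$, to be chosen below. We also put $T_{n,\varnothing}=\{0\}$.

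The start node is $(0,\varnothing,\gamma)$. After $\ell\ge1$ variables have been read, the nodes are the triples $(\ell,b,s)$ with $b\in\{0,1\}^{H_\ell}$ and $s\in T_{\ell,b}\cup\{-\infty\}$.

At a node $(\ell-1,b,s)$ the diagram reads $x_\ell$. The values $b$ and $x_\ell$ determine $Q_\ell$. They also determine the assignment $b'$ to $H_\ell$, because $H_\ell\subseteq H_{\ell-1}\cup\{\ell\}$. The next node is $(\ell,b',s')$, where $s'$ is the largest element of $T_{\ell,b'}\cup\{-\infty\}$ not exceeding $s+Q_\ell$.

The sink $(n,\varnothing,0)$ is labeled 1 and the sink $(n,\varnothing,-\infty)$ is labeled 0.

**Lemma 6.1.** *Let $X$ be a random input. Suppose that for every $1\le\ell<n$, conditioned on any values of $X_1,\dots,X_\ell$, the set $T_{\ell,b}$ is an $(\varepsilon/n)$-net for $-R_{\ell,b}(X)$, where $b$ lists the values on $H_\ell$. Then $B$ differs from $[q\ge0]$ on $X$ with probability at most $\varepsilon$.*

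*Proof.* Let $s_\ell$ be the third component of the node reached after $\ell$ variables, and put $f_\ell=[-R_\ell\le s_\ell]$. Then $f_0=[q\ge0]$, and $f_n$ is the output of $B$.

We have $f_{\ell-1}=[-R_\ell\le s_{\ell-1}+Q_\ell]$. Hence $f_{\ell-1}\ne f_\ell$ only if
$$-R_\ell\in(s_\ell,\ s_{\ell-1}+Q_\ell].$$
This interval is determined by $X_1,\dots,X_\ell$, and by construction it is disjoint from $T_{\ell,b}$. For $\ell<n$ the event has probability at most $\varepsilon/n$. For $\ell=n$ it is impossible, as $R_n=0\in T_{n,\varnothing}$. Summing over $\ell$ proves the lemma. □

Let $\delta$ be as in (8), and let $T_{\ell,b}$ be a $\delta$-net for $-R_{\ell,b}(Z)$ with at most $1/\delta$ points. If $X\sim\mu_z$, then the unread variables remain $\eta$-balanced after conditioning on those already read. By Corollary 5.2 the hypothesis of Lemma 6.1 holds for every $z$. So $B$ is an $(\eta,\varepsilon)$-approximation.

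Its size is at most
$$n2^k(1/\delta+1)+2\ \le\ 2^k(n/\varepsilon)^{8\kappa^r},$$
which proves Theorem 1.2. For a linear threshold function $k=0$ in every ordering, so the ordering may be prescribed arbitrarily.

## 7 Computing the nets and the proof of Theorem 1.1

We use variable elimination (see Darwiche [6]), with numbers replaced by measures. The measures are trimmed after each step, as in Cohen *et al.* [5].

**Lemma 7.1.** *Let $G$ have at most $n$ vertices and tree-width at most $t$. Let $Y$ be a random integer vector indexed by its vertices, with coordinates in $[-L,L]$. Suppose that the distribution of $Y$ is proportional to a product of non-negative rational factors on cliques of $G$, given as tables. Let $R$ be a polynomial over $G$ whose coefficients are logarithms of given positive rationals.*

*Then a $\delta$-net for $R(Y)$ with $O(2^tn/\delta)$ points can be computed deterministically. For fixed $t$, the time is polynomial in $L$, $1/\delta$ and the input length.*

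*Proof.* A *table* on a set of variables assigns a finitely supported measure on $\mathbb R$ to each assignment of these variables. Begin with one table for each of the $O(2^tn)$ cliques, including the empty one. Its entries are point masses. The location is the value of the term of $R$ belonging to the clique. The mass is the product of the factors belonging to the clique.

Two tables are combined by entrywise convolution. A variable occurring in only one table is eliminated by adding the entries over its values. Along a suitable elimination ordering, every table has at most $t+1$ variables. After $J=O(2^tn)$ operations one measure remains, and it is proportional to the distribution of $R(Y)$.

Put $W=\lceil2J/\delta\rceil$. After each operation, replace each non-zero entry by the measure of the same total mass that is spread equally over its quantiles at levels $1/W,2/W,\dots,1$. This changes its normalized distribution function by at most $1/W$ in the supremum norm.

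Total masses remain exact. Errors in normalized distribution functions at most add under convolution, and their maximum does not increase under mixing with the same weights. Each table is used once, so the final error is at most $J/W$. An interval missing the support of the computed measure thus has probability at most $2J/W\le\delta$. This support is the required net.

A table has at most $(2L+1)^{t+1}$ entries. Every location is a sum of terms of $R$ evaluated at an integer point of $[-L,L]^n$. It is therefore the logarithm of a rational of polynomial length. We store this rational, so that additions and comparisons are exact. □

Now let $q=q_N$ and $r=t+1$, and take an ordering of the moral graph with $k=O((t+1)\log n)$. For fixed $t$, the coefficients of each $R_{\ell,b}$ are logarithms of rationals with $poly(n,d)$ bits. Let $\delta$ be as in (8). We take $T_{\ell,b}$ to be the union of three nets.

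The first is a $\delta$-net for $-R_{\ell,b}(Z)$. To find it, put $L=\lceil2n/\delta\rceil$ and condition every coordinate of $Z$ on $|Z_i|\le L$. Since $\Pr(|Z_i|>L)\le1/L$, this changes the probability of any event by at most $\delta/2$. Then apply Lemma 7.1 with error $\delta/2$ and factors $(1+|m|)^{-4}$. As in Section 6, this net guarantees error at most $\varepsilon$ under every $\eta$-smooth distribution.

The other two nets correspond to the classes $c=0,1$. Given $C=c$ and $X_1,\dots,X_\ell$, the distribution of the remaining inputs under $P_N$ is proportional to the product of those local conditional probabilities that involve an unread variable. It depends on $X_1,\dots,X_\ell$ only through $b$. Lemma 7.1 gives an $(\varepsilon/n)$-net for $-R_{\ell,b}$ under this distribution. By Lemma 6.1, the error is at most $\varepsilon$ under each $P_N(\cdot\mid C=c)$, and hence under the input distribution.

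There are $n^{O(t+1)}$ pairs $(\ell,b)$, and each set has $O(2^tn/\delta)$ points. So the size is at most $(n/\varepsilon)^{(K/\eta)^{t+1}}$ for a suitable absolute $K$. For fixed $t$ and $\eta$, the running time is $poly(n,d,1/\varepsilon)$. This proves Theorem 1.1.

## 8 Proof of Theorem 1.3

A standard expansion property allows us to handle all variable orderings.

**Lemma 8.1.** *There is a $\beta>0$ such that for every sufficiently large even $m$ there are three perfect matchings on $[m]$ with the following property. For every set of $m/2$ vertices, one of the matchings has at least $\beta m$ edges leaving the set.*

*Proof.* For a given matching, the number of sets left by fewer than $\beta m$ of its edges is at most $2^{m/2}\sum_{j<\beta m}\binom{m/2}{j}$. This is at most $2^{0.6m}$ if $\beta$ is small. By symmetry, a random matching fails for a given set of size $m/2$ with probability at most $(m+1)2^{-0.4m}$. So three independent matchings all fail for some set with probability at most $(m+1)^32^{-0.2m}<1$. □

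We will specify integer-valued polynomials $q$ with $|q|\le2^{O(n)}$ on the cube. To turn such a polynomial into a classifier, put $\lambda=1/\max_x|q(x)+1/2|$ and
$$P_N(x,c)\ \propto\ \exp\big(c\lambda(q(x)+1/2)\big). \tag{9}$$
Then $f_N=[q\ge0]$. All local conditional probabilities are bounded away from zero by an absolute constant, and $|q_N|\ge\lambda/2$. Rounding the probabilities to $O(n)$ bits therefore preserves $f_N$.

### Naive Bayes classifiers

This case proves the theorem for $h=1$. Let $m$ be the largest even integer with $5\eta m<\ln(1/\varepsilon)$. Take a variable $u_v$ for each $v\in[m]$, and a variable $y_e$ for each edge of each of the three matchings. Thus $n=5m/2$. Put
$$q=\sum_v2^vu_v-\sum_{e=\{v,v'\}}(2^v+2^{v'})\,y_e.$$
As $q$ is linear, (9) is a Naive Bayes classifier. We have $\mu_z(z)=(1-\eta)^n\ge e^{-5\eta m}>\varepsilon$. So every $(\eta,\varepsilon)$-approximation is exact.

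Cut an exact OBDD at a level where $m/2$ of the variables $u_v$ have been read. One of the matchings has at least $\beta m$ edges $e=\{v,v'\}$ with $u_v$ read and $u_{v'}$ unread. For a subset $S$ of these edges, let $x^S$ set $u_v=u_{v'}=y_e=1$ for $e\in S$, and all other variables to 0. Then $q(x^S)=0$.

Before the cut, an edge $e\in S$ contributes $2^v$ if $y_e$ is unread, and $-2^{v'}$ otherwise. Different edges involve different powers of two, so different sets $S$ have different partial sums at the cut.

Suppose that two of these inputs reached the same node. The prefix with the smaller sum, followed by the suffix of the other input, would then be accepted although $q<0$. Hence the size is at least $2^{\beta m}\ge(1/\varepsilon)^{\alpha/\eta}$, for a suitable absolute $\alpha>0$.

### Larger tree-width

The idea is that a large family can correct most of the noise. Let $t\ge2$, $h=\lfloor t/2\rfloor$ and $b=2h-1$. Let $m$ be the largest even integer not exceeding $\ln(1/\varepsilon)/(4\eta)^h$.

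There are $m$ *blocks* of $b$ variables each, and two *address* variables. Let $u_v$ be the majority of block $v$. For a matching $M$ with edges $\{v_j,v_j'\}$, put
$$q_M=\sum_{j=1}^{m/2}2^j(u_{v_j}-u_{v'_j}).$$
The address selects one of the three matchings $M$ through a fixed surjection, and $q$ equals the selected $q_M$.

In (9) the blocks are independent given the class and the address. So the distribution has a network whose moral graph consists of cliques of size $b+2$ sharing the two address variables. Its tree-width is $b+1\le t$.

Noise changes the majority of a constant block with probability
$$\eta'\le\binom bh\eta^h\le(4\eta)^h/4.$$
In particular,
$$(1-\eta')^m\ge e^{-2\eta'm}\ge\sqrt\varepsilon. \tag{10}$$
For a bit $a$, let $\pi_a$ be the distribution of a noisy copy of the block $(a,\dots,a)$, conditioned on having majority $a$.

Consider an OBDD computing an $(\eta,\varepsilon)$-approximation $g$ of $f=[q\ge0]$. Cut it at a level where exactly $m/2$ blocks have been *touched*, meaning that at least one of their variables has been read. Some matching $M$ has $s\ge\beta m$ edges joining a touched block to an untouched one. List these pairs as $(P_1,P_1'),\dots,(P_s,P_s')$ in decreasing order of their weights in $q_M$, with $P_j$ touched.

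Define a random input $X$ as follows.

- The address selects $M$.
- For each $j$ independently, choose a uniform bit $a$ and draw $P_j$ and $P_j'$ independently from $\pi_a$.
- Draw all other blocks independently from $\pi_0$.

Let $V$ be the node reached at the cut. Let $U_i$ be the part of $P_i$ read before the cut, and let $W_i$ consist of all variables outside the pairs $i,\dots,s$. Then $W_{i+1}$ determines both $W_i$ and $U_i$, where $W_{s+1}=X$. Writing $\mathbb H$ for entropy and $\mathbb I$ for mutual information, in bits, the chain rule gives
$$\mathbb H(V)\ge\sum_{i=1}^s\mathbb I(V;U_i\mid W_i). \tag{11}$$

**Lemma 8.2.** *If $4^{b+1}\sqrt\varepsilon\le1/8$, then each term in (11) is at least $2^{-b}/25$.*

*Proof.* Let $E$ be the event that all bits of $U_i$ are equal. It has probability at least $(1-\eta)^b\ge2^{-b}$. Condition on $E$, and let $A$ be the common value. By symmetry $A$ is uniform, and it is independent of all variables outside pair $i$.

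Form $X'$ from $X$ by changing only variables after the cut:

- Set the unread part of $P_i$ to a fixed pattern with at most $h-1$ zeros and at most $h-1$ ones. This is possible because at most $2h-2$ variables are unread. The majority of $P_i$ is now $A$.
- Set all of $P_i'$ to a fresh uniform bit $A'$.
- For $j>i$, replace the unread variables of pair $j$ by fresh uniform bits.

The distribution of $X'$ is pointwise at most $4^{b+1}(1-\eta')^{-m}$ times an $\eta$-smooth distribution. Indeed, replacing the distribution of the address and pair $i$ by the uniform one costs at most $2^{2b+2}$. Removing the conditioning in $\pi_a$ costs at most $(1-\eta')^{-1}$ for each remaining block. By (10),
$$\Pr(g(X')\ne f(X'))\le4^{b+1}\sqrt\varepsilon\le1/8.$$

On $X'$, only the pairs $i,\dots,s$ can contribute to $q_M$. If $A'\ne A$, then pair $i$ outweighs the others, and $f(X')$ equals $A$ or $1-A$ according to the fixed orientation of this pair. If $A'=A$, then $f(X')$ is determined by the later pairs and is independent of $A$. So $f(X')$ predicts $A$ with probability $3/4$, and $g(X')$ predicts it with probability at least $5/8$.

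The value $g(X')$ is a function of $V$, $W_i$ and the fresh bits. The binary entropy of $3/8$ is less than $24/25$, so Fano's inequality gives $\mathbb I(V;A\mid W_i,E)\ge1/25$. Since $E$ is determined by $U_i$, the chain rule yields
$$\mathbb I(V;U_i\mid W_i)\ge\Pr(E)\,\mathbb I(V;A\mid W_i,E)\ge2^{-b}/25.\qquad\square$$

For sufficiently small $\varepsilon$, the hypothesis of Lemma 8.2 holds and $m\ge\ln(1/\varepsilon)/(2(4\eta)^h)$. By (11), the binary logarithm of the size of the OBDD is at least
$$\frac{\beta m2^{-b}}{25}\ \ge\ \frac{\beta}{25}\cdot\frac{\ln(1/\varepsilon)}{(16\eta)^h}.$$
Thus the size is at least $(1/\varepsilon)^{(\alpha/\eta)^h}$ for a sufficiently small absolute constant $\alpha$. This completes the proof of Theorem 1.3.
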